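# Between Binary Search and Brute Force: How Many Assertions Does It Take to Emulate a Linear Template?

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill et al. (2021) showed that assertions cannot always reveal the meaning of a program that compares a numeral with a hidden constant. They also noted that binary search succeeds once the numeral is bounded. We determine how far this remedy extends. We replace the comparison by any fixed condition of linear (Presburger) arithmetic on $d$ numerals and finitely many hidden constants, and count the assertions needed, in the worst case, to emulate it on all numerals below $N$. For $d=1$, the answer is $O(1)$, $\Theta(\log N)$ or $\Theta(N)$. For general $d$, it is either at most polylogarithmic, or $N^\alpha$ up to polylogarithmic factors for a positive rational $\alpha$. The case and the exponent can be computed from the condition. Every positive rational occurs for some $d$, and two numerals suffice for $\Theta(N^{1/r})$ for every integer $r\ge1$. The lower bounds hold even for randomized emulators that query arbitrarily large contexts and err with probability $1/3$ in each context.

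## 1 Introduction

Bender and Koller (2020) argued that a system trained only on form cannot acquire meaning. One reply is that text contains assertions, and that assertions tend to be true. Merrill, Goldberg, Schwartz and Smith (2021) made this reply precise by giving the learner an oracle that says whether two expressions have the same value in a context. Their main negative result concerns a class of programs, LEQ, that evaluate `n < M` for a visible numeral `n` and a hidden, possibly infinite constant `M`. Finitely many assertions cannot distinguish an infinite `M` from a sufficiently large one.

This argument demands correctness on contexts of unlimited length, whereas a language model has a bounded window. In a footnote, the authors observe that LEQ becomes easy under such a bound. For numerals below $N$, binary search uses $O(\log N)$ assertions, exponentially fewer than brute force. They give no lower bound for this setting and analyze no other program in it. It is therefore unclear whether bounded contexts make simple arithmetic meanings cheap to acquire, or whether `<` is a fortunate case.

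We answer this for every program of the same shape whose condition uses addition, comparisons, fixed moduli, connectives and quantifiers. With one numeral, and infinitely many possible meanings, either a binary search succeeds or brute force is optimal (Section 4). With two numerals, infinitely many intermediate costs appear, and with more numerals every positive rational exponent does (Section 5). Up to polylogarithmic factors nothing else is possible, and an algorithm finds the exponent (Section 6). The fractional exponents may be surprising, since counting functions of Presburger arithmetic are piecewise quasi-polynomial and so have integer degrees (Woods, 2015).

Later work on ungrounded meaning has tested the assertion framework empirically (Wu et al., 2023) and proved information-theoretic limits in a different model (Cheng and Cotterell, 2026). Our problem is technically closer to exact learning from membership queries (Angluin, 1988). There, the query cost is characterized up to a logarithmic factor by the sizes of certain certificates (Moshkov, 1983; Hegedűs, 1995; Hellerstein et al., 1996). We use that idea, and our main task is to determine how such certificates grow. Query algorithms are also known for particular classes of linear sets, using additional kinds of queries (Markgraf et al., 2021; González et al., 2026).

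The closest classifications we know are due to Moshkov. Identifying a word of a regular language takes constantly, logarithmically or linearly many queries (Moshkov, 2000). That theorem does not cover linear conditions, which can relate distant positions. His results for general infinite families (Moshkov, 2005) take the worst case over arbitrary finite sets of inputs, which does not determine the cost on the inputs below $N$.

## 2 Preliminaries

Let $[N]=\{0,\dots,N-1\}$. Logarithms are binary. Inequalities and absolute values of vectors are coordinatewise, and $\|z\|$ is the largest entry of $|z|$. Implicit constants depend only on the template under discussion.

### 2.1 Assertions and Emulation

We use the definitions of Merrill et al. (2021). A language $L$ assigns a denotation $[\![e\mid\kappa]\!]_L$ to each string $e$ in each context $\kappa=\langle l,r\rangle$. The denotation is null when $e$ is not valid there. The assertion oracle $\aleph_L(e,e'\mid\kappa)$ reports whether two denotations are equal.

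An emulator consists of a Turing machine $\mu$ with access to the oracle and a Turing machine $\delta$ without it. A class is *$\aleph$-emulatable* if one emulator satisfies

$$[\![e\mid\kappa]\!]_L=[\![e'\mid\kappa]\!]_L\iff\delta\big(\mu_L(e),\mu_L(e')\mid\kappa\big)\tag{1}$$

for every $L$ in the class, every $\kappa$, and all $e,e'$ valid in $\kappa$.

### 2.2 Templates

**Definition 1 (Template)** A *template* is a condition $\varphi(x;m)$ on numerals $x\in\mathbb N^d$ and hidden constants $m\in\mathbb N^k$. It is *linear* if it is a first-order formula over $(\mathbb N,+,<)$. Each $m$ determines a *truth function* $c_m:\mathbb N^d\to\{0,1\}$, whose value at $x$ is the truth value of $\varphi(x;m)$.

```python
x1 = <numeral>
...
xd = <numeral>
def test() -> bool:
    return <condition on x1, ..., xd and M>
print(<slot>)
```

*Figure 1: The programs of $L_m$. The slot holds `test()` or `True`, and `M` evaluates to $m$.*

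The template defines the class of languages $L_m$ in Figure 1. The valid expressions are `test()` and `True` in the slot, with their Python values. We identify the surrounding context with its numerals $x$. Comparing the two expressions in context $x$ returns $c_m(x)$, and every other assertion has an answer independent of $m$. Giving the remaining subexpressions their Python values would not change this, since only the numerals and the slot can vary within the language.

**Example** LEQ corresponds to the template `M0 == 0 or x < M1`, where `M0 == 0` encodes an infinite threshold.

### 2.3 Linear Arithmetic

We use three standard facts. "Definable" means definable over $(\mathbb N,+,<)$.

**(F1)** Every formula is effectively equivalent to a Boolean combination of linear inequalities and congruences, and sentences are decidable (Presburger, 1929). We assume that $\varphi$ has this form.

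**(F2)** Call an affine map $f:\mathbb N^s\to\mathbb N^a$ *positive* if all its coefficients are nonnegative integers. Every definable set is effectively a finite union of images of positive maps (Ginsburg and Spanier, 1966). We delete variables on which $f$ does not depend, so that $\|\lambda\|\le\|f(\lambda)\|$.

**(F3)** For every family of sets with finite VC dimension, there is an odd $h$ with the following property. Every finite nonempty set $V$ has a list of $h$ elements in which the frequency of each set of the family is within $1/6$ of its density in $V$ (Vapnik and Chervonenkis, 1971).

Fact (F3) applies to the sets $\{m:\varphi(x;m)\}$, indexed by $x$, since they are Boolean combinations of boundedly many halfspaces and congruence conditions with fixed moduli.

We write $\dot f$ for the linear part of an affine map $f$. For a set $I$ of variables, $\mathbb Z^I$ denotes the integer vectors supported on $I$, and $\mathbf 1_I$ is the indicator vector of $I$.

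## 3 Research Question: What Does Bounded Emulation Cost?

**Definition 2 (Bounded emulation)** An *$N$-emulator* satisfies (1) for every $L_m$ and every context $x\in[N]^d$. Its *cost* is the maximum, over $m$, of the total number of queries that $\mu$ makes on the two valid expressions. Let $Q(N)$ be the least cost of an $N$-emulator.

In a *randomized* $N$-emulator, $\mu$ and $\delta$ share a random string, and each instance of (1) must hold with probability at least $2/3$. The cost is also maximized over random strings. Let $Q^{\rm rand}(N)\le Q(N)$ be the least such cost.

The hidden constants are unbounded, and queries may use contexts outside $[N]^d$. For numerals of $n$ digits we have $N=10^n$, so a cost of $N^\alpha$ is exponential in the context length.

**Question 1** *Which growth rates can $Q(N)$ have for a linear template, and can the rate be found from the template?*

Any procedure that determines $c_m$ on $[N]^d$ gives an $N$-emulator, since $\mu$ can output the table. Each of our upper bounds is achieved by a single machine that takes $N$ as an input.

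Conversely, fix the random string of an emulator of cost $q$. Its two runs form a binary decision tree of depth at most $q$ that queries points of $\mathbb N^d$. We end in a leaf any branch that no $c_m$ follows. Two truth functions that reach the same leaf receive the same outputs from $\delta$. Hence:

$$\text{truth functions that differ on }[N]^d\text{ reach different leaves with probability}\ge1/3.\tag{2}$$

Our lower bounds use two consequences of (2). The first adapts Angluin's (1988) adversary for disjoint concepts.

**Lemma 1** *For every randomized $N$-emulator of cost $q$, there is $B_0\ge N$ with the following property. Let $g:\mathbb N^d\to\{0,1\}$ be arbitrary, and take a nonempty finite list of truth functions, each differing from $g$ somewhere on $[N]^d$. Suppose that at each point of $[B_0]^d$, at most a fraction $\varepsilon<1/2$ of the list differs from $g$. Then $q>1/(20\varepsilon)$.*

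*Proof.* Each tree is finite, so we can choose $B_0\ge N$ such that all its queries lie in $[B_0]^d$ with probability at least $0.9$.

For $c$ in the list, let $\pi(c)$ be the probability that the path followed by $g$ queries a point of $[B_0]^d$ where $c\ne g$. The average of $\pi$ is at most $q\varepsilon$. If $q\varepsilon\le1/20$, then at least half of the list has $\pi\le0.1$.

These functions cannot all agree on $[N]^d$, since they would then differ from $g$ at a common point, and $\varepsilon<1/2$. Take two that disagree there. With probability at least $0.7$ both follow the path of $g$, contradicting (2). ∎

**Lemma 2** *If a linear template has finitely many truth functions, then $Q(N)=O(1)$. Otherwise $Q^{\rm rand}(N)=\Omega(\log N)$. It is decidable which case holds.*

*Proof.* Consider the definable set of triples $(B,m,m')$ such that $c_m$ and $c_{m'}$ agree on $[B]^d$ but not on $[B+1]^d$. There are finitely many truth functions exactly when $B$ is bounded on this set, which is decidable. In that case a fixed box of queries identifies $c_m$.

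Otherwise, by (F2), the set contains an arithmetic progression $(B_y,m_y,m'_y)$, $y\in\mathbb N$, with $B_y$ strictly increasing. Multiply its step by the moduli in $\varphi$. At any fixed $x$, every congruence is then constant along each of the sequences $m_y$ and $m'_y$, and every inequality changes at most once. A tree of depth $q$ has fewer than $2^q$ internal nodes. It therefore separates only $O(2^q)$ of the pairs $(m_y,m_{y+1})$ and $(m'_y,m'_{y+1})$.

On $[B_y+1]^d$, the two functions at step $y$ differ, while the two at step $y+1$ agree. So whenever $B_y<N$, one of the two consecutive pairs differs on $[N]^d$. There are $\Omega(N)$ such $y$. Taking expectations and using (2) gives $2^q=\Omega(N)$. ∎

In particular, binary search is optimal for LEQ up to a constant factor, even when errors are allowed.

## 4 One Numeral

We begin with templates that, like LEQ, have a single numeral. The idea is to examine where a wrong guess differs from the truth. Either some stretch of errors is long compared with its distance from a predictable location, or errors of bounded length can be moved freely.

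**Theorem 1** *For a linear template with $d=1$, the costs $Q(N)$ and $Q^{\rm rand}(N)$ are both $O(1)$, both $\Theta(\log N)$, or both $\Theta(N)$. It is decidable which case holds.*

*Proof.* We always have $Q(N)\le N$. By Lemma 2, it suffices to give a decidable condition that implies $Q^{\rm rand}(N)=\Omega(N)$ and whose failure implies $Q(N)=O(\log N)$.

Let $D$ be the product of the moduli in $\varphi$. A *switch* of a Boolean function $c$ is a position $x\ge D$ with $c(x)\ne c(x-D)$. A function is determined by its switches and its values on $[D]$. Each inequality in $\varphi$ causes at most $D$ switches, so every $c_m$ has at most $K$ switches for a constant $K$.

A *mismatch* is a triple $(B,g,m)$ such that $g$ has at most $K$ switches, all at most $B$, and $c_m$ differs from $g$ on $[B]$. Let $t$ list $B$ and the switches of $g$. The set of all positions where $c_m\ne g$ splits into $O(1)$ maximal progressions of step $D$, which we call *runs*. Let run $j$ start at $u_j$, with $u_1<u_2<\cdots$, and have $\ell_j$ elements. For an infinite run, set $\ell_j=u_j+1$ instead.

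Fix the values of $g$ on $[D]$, the numbers of switches and runs, and which runs are infinite. For each of these finitely many choices, the possible vectors $(t,u,\ell)$ form a definable set. By (F2), they are the values of finitely many positive maps

$$\lambda\mapsto\big(t(\lambda),u(\lambda),\ell(\lambda)\big),$$

which we call *patterns*.

Let $J\subseteq I$ be sets of variables of a pattern, with $\dot t$ vanishing on $\mathbb Z^J$. Call run $j$ *near* if $\dot u_j$ vanishes on $\mathbb Z^J$. Run 1 is near, because $u_1<B$ throughout the pattern. Call $(J,I)$ a *needle* if:

1. $\dot\ell_j$ vanishes on $\mathbb Z^I$ for every near run $j$; and
2. some $z\in\mathbb Z^I$ with $\dot t(z)=0$ has $\dot u_j(z)\ne0$ for some near run $j$.

The existence of a needle is decidable by linear algebra.

**Suppose there is a needle.** Given a randomized $N$-emulator, take $B_0$ from Lemma 1. For an integer $R$ and each $y\in[R]$, put

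$$\lambda_y=R\|z\|\,\mathbf 1_I+yz+B_0\mathbf 1_J\ \ge0.$$

These vectors have the same $t$, and hence the same $g$. Runs that are not near start at or beyond $B_0$. Near runs start at positions $O(R)$ and have $\ell_j=\ell_j(0)$.

A near run with $\dot u_j(z)=0$ is the same set for every $y$. Flip $g$ on these runs to obtain $g'$. The other near runs are finite, since an infinite run has $\dot u_j=\dot\ell_j$. They have constant length and move by a fixed nonzero amount with each step of $y$. At least one such run exists.

Thus each position below $B_0$ distinguishes $g'$ from only $O(1)$ of the $R$ truth functions, and each of these functions differs from $g'$ at a position $O(R)$. Taking $R$ to be a small constant multiple of $N$, Lemma 1 gives cost $\Omega(N)$.

**Suppose there is no needle.** Consider each pattern, run $j$ and set $I$ for which $\dot u_j$ vanishes on $\mathbb Z^I\cap\ker\dot t$. Fix a rational linear form $a$ with $\dot u_j=a\circ\dot t$ on $\mathbb Z^I$. Given $(B,g)$ with $B\ge2$, call $0$ and the applicable values $a(t)$ its *anchors*. There are $O(1)$ anchors, each of size $O(B)$.

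Let $C$ be a large constant. Let $H$ contain every $x\in\mathbb N$ such that, for some $2^i\le B$, the point $x$ is within $C2^i$ of an anchor and $2^i$ divides $\lfloor x/D\rfloor$. Then $H$ has $O(\log B)$ points, each of size $O(B)$. We claim that in every mismatch $(B,g,m)$, the functions $c_m$ and $g$ differ on $H$.

Take a pattern and a vector $\lambda$ representing the mismatch. Let $J$ be the set of variables exceeding $B$. All entries of $t$ are at most $B$, so $\dot t$ vanishes on $\mathbb Z^J$. Let $j$ be a near run with the largest value $\ell=\ell_j(\lambda)$.

- If $\ell\ge B$, then $u_j=O(B)$, because $u_j$ does not depend on $J$.
- If $\ell<B$, let $I\supseteq J$ be the set of variables exceeding $\ell$. Condition 1 holds by the choice of $j$, so condition 2 fails. A form $a$ was therefore fixed for $j$ and $I$. The variables outside $I$ are at most $\ell$, so $u_j=a(t)+O(\ell)$.

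In both cases $u_j$ is within $O(2^i)$ of an anchor, where $2^i$ is the largest power of two not exceeding $\min(\ell,B)$. One of the first $2^i$ elements of the run lies in $H$. This proves the claim.

The emulator first queries $[D]$. It then maintains a set of known switches of $c_m$, initially empty. Let $g$ have the observed initial values and exactly these switches, and let $B$ be the maximum of $N$ and the known switches. The emulator queries $H$.

If all answers agree with $g$, then $g$ is correct on $[N]$ by the claim. Otherwise, binary search within one residue class finds a position $x=O(B)$ such that $g$ is wrong at $x$ and right at $x-D$. This is a switch of exactly one of the two functions, and so it is a new switch of $c_m$.

There are at most $K+1$ rounds, and $B$ grows by at most a constant factor in each. The total cost is $O(\log N)$. ∎

## 5 Fractional Exponents

A second numeral breaks this trichotomy. Figure 2 places two clues along the $x$-axis, and either clue lets the emulator read all the constants along the $w$-axis. If `A1` is small, the first clue is close to a landmark. If `A1` is large, the second clue is wide. The hardest case balances these two searches.

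```python
def test() -> bool:
    X, A1, A2 = M
    clue = x == 2*X + A1 or 0 <= x - 4*X - A2 <= A1
    key = w // 3 <= M[w % 3]
    return max(A1, A2) < X and ((x == 0 and w < X) or (clue and key))
```

*Figure 2: A linear template with numerals `w` and `x` whose cost is $\Theta(\sqrt N)$.*

**Theorem 2** *For all integers $p,r\ge1$, there is a linear template with $p+1$ numerals for which $Q(N)$ and $Q^{\rm rand}(N)$ are $\Theta(N^{p/r})$.*

*Proof.* The numerals are $w\in\mathbb N$ and $x\in\mathbb N^p$. The $k=rp+1$ constants $m_0,\dots,m_{k-1}$ consist of a number $X$ and vectors $A_1,\dots,A_r\in\mathbb N^p$. Put $A_0=0$, and for $1\le j\le r$ define the cube

$$U_j=\{x:\ 0\le x_i-2jX-A_{j,i}\le\|A_{j-1}\|\ \text{ for all }i\}.$$

The condition is false everywhere unless $\|A_j\|<X$ for all $j$. When these inequalities hold, it is

$$\big(x_1=0\ \wedge\ w<X\big)\ \vee\ \Big(x\in\bigcup_jU_j\ \wedge\ \lfloor w/k\rfloor\le m_{w\bmod k}\Big).$$

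This is a linear template. Note that $U_j\subseteq[2jX,\,2(j+1)X)^p$.

**Upper bound.** If the condition is false at the origin, it is false everywhere. Otherwise, binary search along $x=0$ finds $\min(X,N)$. If $X\ge N$, the truth function on $[N]^{p+1}$ is simply $x_1=0$.

So suppose $X<N$ is known, and let $R=\lceil N^{1/r}\rceil$. Let $j\ge1$ be least such that $\|A_j\|<R^j$. Such a $j\le r$ exists. The side of $U_j$ has $\|A_{j-1}\|+1\ge R^{j-1}$ points, so $U_j$ contains a point

$$2jX\mathbf 1+R^{j-1}v,\qquad v\in\{0,\dots,R\}^p.$$

Query all points of this form, for all $j$, with $w=0$. This takes at most $r(R+1)^p$ assertions, and a positive answer identifies a point $x$ in a cube. At that $x$, binary search in each residue class of $w$ recovers every constant with $O(\log N)$ further assertions.

**Lower bound.** Let $R=\lfloor(N/3)^{1/r}\rfloor$ and $X=R^r$. For each $v\in[R]^p$, set $A_j=R^{j-1}v$ for $1\le j\le r$. The side of $U_j$ then has at most $R^{j-1}$ points. Hence the cubes belonging to different $v$ are disjoint.

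Let $g$ be the function $x_1=0\wedge w<X$. The $R^p$ truth functions differ from $g$ on pairwise disjoint sets. The set for $v$ contains $(0,\,2X\mathbf 1+v)\in[N]^{p+1}$. Lemma 1 with $\varepsilon=R^{-p}$ gives cost $\Omega(N^{p/r})$. ∎

### 5.1 Discussion

These classes are $\aleph$-emulatable, since an emulator can search for $X$ without a bound and then recover every constant. Now add a flag for $X=\infty$, with truth function $x_1=0$. The bounds in Theorem 2 are unchanged. However, any finite set of answers for $X=\infty$ is consistent with a large finite $X$, so the argument of Merrill et al. shows that the enlarged class is not $\aleph$-emulatable. Every positive rational exponent therefore occurs on both sides of their distinction.

## 6 General Case

We now show that Theorem 2 has found all the positive exponents.

**Theorem 3** *From a linear template with $d$ numerals, one can compute a rational $\alpha\in[0,d]$ such that*

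$$Q(N)=O\big(N^\alpha(\log N)^{b}\big)$$

*for some constant $b$. If $\alpha>0$, then also $Q^{\rm rand}(N)=\Omega(N^\alpha)$.*

The proof first reduces emulation to checking a guess. It then describes the errors of a guess by a bounded number of movable pieces, and measures how far each piece can move relative to its size. Finally, it optimizes that measure on a logarithmic scale. Since queries may leave $[N]^d$, we keep a separate bound $B\ge N$ for them.

### 6.1 Checking a Guess

For each $B$, consider the least bound on $\|m\|$ that suffices to realize every restriction of a truth function to $[B]^d$. This is a definable function of $B$. In a positive map parametrizing part of its graph, a variable that does not affect $B$ cannot affect the value. So the function is at most $C_0B$ for a constant $C_0$ and all $B\ge1$.

Take $h$ from (F3). Consider tuples $t=(N,B,m^1,\dots,m^h)$ with $1\le N\le B$ and all $\|m^i\|\le C_0B$. Let $g_t$ be the pointwise majority of the functions $c_{m^i}$.

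In this section, a *mismatch* is a pair $(t,m)$ such that $\|m\|\le C_0B$ and $c_m$ differs from $g_t$ on $[N]^d$. Its *error set* is

$$E(t,m)=\{x\in[B]^d:\ c_m(x)\ne g_t(x)\}.$$

Let $\tau(t)$ be the least size of a set meeting the error sets of all mismatches with this $t$.

The next lemma is the halving argument of Moshkov (1983) and Hegedűs (1995). Using (F3) to shrink a majority vote to constant size follows Moran and Yehudayoff (2016). Here it keeps the guesses within one definable family.

**Lemma 3** *For all $B\ge N$, we have $Q(N)=O(\log 2B)\cdot\max_t\tau(t)$, where $t$ ranges over the tuples beginning with $(N,B)$.*

*Proof.* All queries will lie in $[B]^d$, so we may assume that the true $m$ has $\|m\|\le C_0B$. Let $V$ be the set of such vectors consistent with the answers so far. By (F3), some $g_t$ agrees at each point with at least a third of $V$.

Query a set of size $\tau(t)$ meeting its error sets. If every answer agrees with $g_t$, then $g_t$ is correct on $[N]^d$. Otherwise at least a third of $V$ is eliminated, and we repeat. Initially $|V|\le(C_0B+1)^k$, which bounds the number of rounds. All choices can be made by exhaustive search. ∎

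### 6.2 The Shape of Error Sets

**Lemma 4** *One can compute a constant $C\ge1$ and finitely many positive maps*

$$\lambda\mapsto\big(t(\lambda),m(\lambda),\nu_1(\lambda),\nu_2(\lambda),\dots\big),$$

*called patterns, whose pairs $(t(\lambda),m(\lambda))$ are exactly the mismatches. Always $\|\lambda\|=O(B)$. Each of the finitely many vectors $\nu_j$ comes with an integer affine map $\xi_j$ into $\mathbb Z^d$ and a group $Y_j$ of integer vectors defined by homogeneous linear equations. Writing*

$$P_j(\lambda,\theta)=\{\xi_j(\nu_j(\lambda)+y):\ y\in Y_j,\ |y|\le\theta\nu_j(\lambda)\},$$

*we have*

$$\bigcup_jP_j(\lambda,1)\ \subseteq\ E\big(t(\lambda),m(\lambda)\big)\ \subseteq\ \bigcup_jP_j(\lambda,C).\tag{3}$$

*Proof.* The triples $(t,m,x)$, with $(t,m)$ a mismatch and $x\in E(t,m)$, form a definable set. Write it as a union of images of positive maps $\nu\mapsto(\omega(\nu),\xi(\nu))$, where $\omega$ gives $(t,m)$ and $\xi$ gives $x$.

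Fix one such map, with $s\ge1$ variables, and one mismatch. The fiber $\omega^{-1}(t,m)$ is finite, with entries $O(B)$. Split it into classes by the residue of $\nu$ modulo $s$. In each nonempty class, choose for every coordinate a member maximizing that coordinate, and average these $s$ members.

The average $\nu^*$ is integral, because the members are congruent modulo $s$. It lies in the fiber, and every member of the class is at most $s\nu^*$. Thus a nonempty fiber has a list of $s^s$ members, possibly with repetitions, such that each member of the fiber is at most $s$ times one of them. Call the listed members *centers*. If $s=0$, a nonempty fiber is one point, which we take as its center.

Split the mismatches according to which fibers are nonempty. In each case, the tuples consisting of a mismatch and a list of centers for every nonempty fiber form a definable set. Applying (F2) gives the patterns. All entries of these tuples are $O(B)$, so $\|\lambda\|=O(B)$.

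For a center $\nu_j$ arising from $(\omega,\xi)$, let $\xi_j=\xi$ and let $Y_j$ be the integer kernel of $\dot\omega$. If $y\in Y_j$ and $|y|\le\nu_j$, then $\nu_j+y$ is nonnegative and lies in the fiber. This gives the first inclusion. Conversely, each member $\nu$ of a fiber has a center with $0\le\nu\le s\nu_j$, and then $|\nu-\nu_j|\le s\nu_j$. This gives the second. ∎

### 6.3 Measuring Mobility

Fix a pattern and a vector $\lambda$. For $\theta>0$, define the following sets of integer shifts:

$$Z(\theta)=\{z:\ \dot t(z)=0,\ |z|\le\theta\lambda\},$$

$$S_j(\theta)=\{z\in Z(\theta):\ \dot\xi_j(\dot\nu_j(z)+y)=0\ \text{ for some }y\in Y_j\text{ with }|y|\le\theta\nu_j(\lambda)\}.$$

Shifts in $Z$ preserve the guess. Shifts in $S_j$ also move piece $j$ so little that a step within the piece undoes the movement. Define the *mobility*

$$\gamma(\lambda)=\frac{|Z(1)|}{\max_j|S_j(1)|}.$$

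Call a function of a real vector *max-linear* if it is built from the coordinates and $0$ using $+$, $-$, $\max$ and $\min$. Such a function is Lipschitz, and satisfies $F(\sigma\eta)=\sigma F(\eta)$ for $\sigma\ge0$.

**Lemma 5** *For each fixed $\theta>0$, the quantities $\log|Z(\theta)|$ and $\log|S_j(\theta)|$ are within a constant of max-linear functions of the vector $\log(1+\lambda)$. These functions are computable from the pattern and do not depend on $\theta$.*

The proof is a lattice-point count, given in Appendix A. In particular, replacing one fixed $\theta$ by another changes each count by at most a constant factor.

**Lemma 6**

*(a) For every pattern and every $\lambda$, there is a nonempty list of mismatches with first component $t(\lambda)$ such that each point lies in an $O(1/\gamma(\lambda))$ fraction of their error sets.*

*(b) For a constant $s$, we have $\tau(t)=O\big((\log 2B)^s\big)\cdot\max\gamma(\lambda)$. The maximum is over all patterns and all $\lambda$ with $t(\lambda)=t$, and is $0$ if there are none.*

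*Proof.* (a) Take the mismatches given by $\lambda+z$ for $z\in Z(1)$. These vectors lie between $0$ and $2\lambda$, so $\nu_j(\lambda+z)\le2\nu_j(\lambda)$.

Suppose a point lies in both $P_j(\lambda+z,C)$ and $P_j(\lambda+z',C)$. Subtracting its two representations shows that $z-z'\in S_j(4C)$. By (3), a point therefore lies in at most $\sum_j|S_j(4C)|$ of the $|Z(1)|$ error sets. Lemma 5 gives the claim.

(b) Within each pattern, group the vectors with $t(\lambda)=t$ by the binary lengths of their coordinates, giving $0$ length zero. Since $\|\lambda\|=O(B)$, there are $O((\log2B)^s)$ groups. Fix a group and one member $\lambda$, and define $Z$ and $S_j$ at this $\lambda$. Every member $\lambda'$ satisfies $\lambda/2\le\lambda'\le2\lambda$.

Choose $j$ maximizing $|S_j(1)|$. As in Ruzsa's covering argument, take a maximal subset $\Lambda$ of the group for which the translates $\lambda'+S_j(1/4)$ are disjoint. They all lie in $\lambda+Z(2)$, so $|\Lambda|=O(\gamma(\lambda))$.

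Let $\lambda''$ be any member of the group. By maximality, there is $\lambda'\in\Lambda$ with

$$\lambda''-\lambda'\in S_j(1/4)-S_j(1/4)\subseteq S_j(1/2).$$

Hence some $y\in Y_j$ with $|y|\le\nu_j(\lambda)/2\le\nu_j(\lambda'')$ satisfies

$$\xi_j(\nu_j(\lambda'')+y)=\xi_j(\nu_j(\lambda')).$$

By (3), this point is in the error set of $\lambda''$. The points $\xi_j(\nu_j(\lambda'))$, for $\lambda'\in\Lambda$, thus meet every error set of the group. Summing over the groups proves (b). ∎

### 6.4 The Exponent

*Proof of Theorem 3.* By Lemma 5, each pattern has a computable max-linear function $F$ with

$$\log\gamma(\lambda)=F(\log(1+\lambda))+O(1).$$

Let $\hat N(\eta)$ be the maximum of $0$ and the $\eta_i$ for which $\lambda_i$ occurs in $N(\lambda)$. Then $\log N(\lambda)=\hat N(\log(1+\lambda))+O(1)$. Define $\hat B$ in the same way.

For a real vector $\eta\ge0$ and $\sigma>0$, take $\lambda_i=\lfloor2^{\sigma\eta_i}\rfloor$. Then

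$$\begin{aligned}\log\gamma(\lambda)&=\sigma F(\eta)+O(1),\\ \log N(\lambda)&=\sigma\hat N(\eta)+O(1),\\ \log B(\lambda)&=\sigma\hat B(\eta)+O(1),\end{aligned}\tag{4}$$

with constants independent of $\sigma$ and $\eta$. Every error set meets $[N]^d$, so Lemma 6(a) gives $\gamma(\lambda)=O(N(\lambda)^d)$. Letting $\sigma\to\infty$ in (4) yields $F\le d\hat N$.

For $\beta\ge1$, let $\alpha(\beta)$ be the supremum of $0$ and of the values $F(\eta)$, over all patterns and all $\eta\ge0$ with

$$\hat N(\eta)\le1,\qquad\hat B(\eta)\ge\beta.$$

This function is first-order definable over $(\mathbb R,+,<,1)$. By Fourier–Motzkin elimination, it consists of finitely many affine pieces with computable rational coefficients. Its values lie in $[0,d]$, so the last piece is constant. Thus $\alpha(\beta)=\alpha$ for all $\beta\ge\beta_0$, where $\alpha$ is rational and $\beta_0$ is a positive integer, both computable.

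**Upper bound.** Take $B=N^{2\beta_0}$. Suppose $N(\lambda)=N$ and $B(\lambda)=B$. For a suitable constant $c$ and all large $N$, the vector

$$\eta=\frac{\log(1+\lambda)}{\log N+c}$$

satisfies $\hat N(\eta)\le1$ and $\hat B(\eta)\ge\beta_0$. So $F(\eta)\le\alpha$, and $\gamma(\lambda)=O(N^\alpha)$. Lemmas 6(b) and 3 give the stated bound.

**Lower bound.** Suppose $\alpha>0$ and $N$ is large. Given a randomized $N$-emulator, take $B_0$ from Lemma 1. Put $\sigma=\log N-c$ for a large constant $c$.

For every $\beta\ge\beta_0$, some pattern has a vector $\eta$ with $\hat N(\eta)\le1$, $\hat B(\eta)\ge\beta$ and $F(\eta)\ge\alpha-1/\sigma$. If $\beta$ is large enough, (4) gives a vector $\lambda$ with

$$N(\lambda)\le N,\qquad B(\lambda)\ge B_0,\qquad\gamma(\lambda)=\Omega(N^\alpha).$$

The implicit constant does not depend on $\beta$. Apply Lemma 1 to $g_{t(\lambda)}$ and the list from Lemma 6(a). The cost is $\Omega(N^\alpha)$. ∎

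### 6.5 Discussion

For a fixed linear template and numerals of $n$ digits, the cost is either at most polynomial in $n$ or at least $2^{\Omega(n)}$, and one can decide which. A rate such as $2^{\sqrt n}$ cannot occur.

Some power of the logarithm is needed in Theorem 3. The template $\bigwedge_{i\le d}(m_i\le x_i<2m_i)$ has exponent $0$: query the points whose coordinates are powers of two up to $2N$, then use binary search. But taking the $m_i$ to be powers of two gives $\Omega((\log N)^d)$ disjoint boxes, so Lemma 1 forces that many assertions.

## 7 Towards Natural Language

Our theorems concern templates, and we prove nothing about natural language. Three features of the model matter when drawing an analogy.

**Performance Errors** Merrill et al. ask what changes if an emulator may make mistakes. For bounded emulation of linear templates, an error probability of $1/3$ in each context saves at most a polylogarithmic factor. With one numeral, it does not change the order of growth. Being correct on most contexts is a weaker requirement, which our lower bounds do not address.

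**Richer Arithmetic** Linearity is essential. Every computably enumerable $S\subseteq\mathbb N$ is the set of $m_0$ for which some integer polynomial $P(m_0,m_2,\dots,m_k)$ has a zero in the natural numbers (Matiyasevich, 1970). Consider the template

$$x=m_0\ \wedge\ m_1=0\ \wedge\ P(m_0,m_2,\dots,m_k)=0.$$

Its truth functions are the zero function and the indicators of single elements of $S$. Querying $S\cap[N]$ suffices, and on the zero function all these points must be queried. Hence $Q(N)=|S\cap[N]|$. Once multiplication is allowed, irrational exponents and rates such as $\log\log N$ occur, and it is undecidable whether $Q$ is bounded.

**Richer Assertions** As in LEQ, the emulator sees the hidden constants only through a fixed program. It cannot write a new assertion such as `M < 17`. A language that discusses its own constants in further ways may be cheaper to emulate.

## 8 Stepping Back

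**Key Takeaways** Bounding the context makes every template emulatable, but it makes only some of them cheap. Binary search and brute force, the two rates mentioned by Merrill et al., are the only unbounded rates for linear templates with one numeral. For linear templates in general, the possible exponents are exactly the nonnegative rationals. Each positive exponent occurs both for classes that are $\aleph$-emulatable and for classes that are not.

**Open Questions** Is the cost of a linear template with at least two truth functions always $\Theta(N^\alpha(\log N)^b)$ for some $b$? Which exponents occur with exactly two numerals? How hard is it to compute $\alpha$ from a quantifier-free template?

## A Counting Lattice Points

*Proof of Lemma 5.* Let $W$ be the set of integer solutions of a fixed homogeneous linear system with rational coefficients. For a real vector $\rho\ge0$, let $\#_W(\rho)$ count the $z\in W$ with $|z|\le\rho$. We first show that

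$$\#_W(\rho)=\Theta\Big(\min_I\prod_{i\in I}(1+\rho_i)\Big),\tag{5}$$

where $I$ ranges over the sets of coordinates onto which $W$ projects injectively.

The upper bound is immediate. For the lower bound, order the coordinates by increasing $\rho_i$. Take a basis of the rational span of $W$, consisting of integer vectors in row echelon form for this order. Let $I$ be its set of pivots. Projection onto $I$ is injective.

The basis vector $b_i$ with pivot $i$ is supported on coordinates whose radii are at least $\rho_i$. So for a small constant $c>0$, the integer combinations $\sum_{i\in I}k_ib_i$ with $|k_i|\le c\rho_i$ are distinct and lie in the box. There are $\Omega(\prod_{i\in I}(1+\rho_i))$ of them. Only finitely many coordinate orders exist, so the constants are uniform. This proves (5).

Now put $\eta=\log(1+\lambda)$. If $f$ is a coordinate of a positive map and $\theta>0$ is fixed, then $\log(1+\theta f(\lambda))$ is within a constant of the maximum of $0$ and the $\eta_i$ whose variables occur in $f$. By (5), the logarithm of any count with such radii is within a constant of a computable max-linear function of $\eta$. That function does not depend on the fixed multipliers. This settles $Z(\theta)$.

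For $S_j(\theta)$, abbreviate $\nu=\nu_j(\lambda)$ and consider the integer solution sets

$$W=\{(z,y):\ \dot t(z)=0,\ y\in Y_j,\ \dot\xi_j(\dot\nu_j(z)+y)=0\},\qquad W'=\{y\in Y_j:\ \dot\xi_j(y)=0\}.$$

Two witnesses $y$ for the same $z$ differ by an element of $W'$. Adding an element of $W'$ to a witness gives another solution. Therefore

$$\frac{\#_W(\theta\lambda,\theta\nu)}{\#_{W'}(2\theta\nu)}\ \le\ |S_j(\theta)|\ \le\ \frac{\#_W(\theta\lambda,2\theta\nu)}{\#_{W'}(\theta\nu)}.$$

The logarithms of both sides are within a constant of the same difference of max-linear functions, which is itself max-linear and independent of $\theta$. ∎
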